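\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathcal E}

\title{Volatility persistence of non-stationary illiquid assets: parametric rates and the cost of liquidity feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unevenly distributed zero returns and changes in the unconditional variance are known to imitate IGARCH effects. We study how precisely the true volatility persistence of such an asset can be measured. The answer depends on how fast liquidity reacts to shocks. If it reacts with a sufficient fixed delay, or not at all, the coefficients of a power GARCH model of any order can be estimated at the rate $n^{-1/2}$ from spells of consecutive trading days. The innovation law is unknown, the volatility is unrestricted on zero-return days, the variance may have trends and breaks, and no stationarity or moment of the returns is needed. For the GARCH(1,1) model, spells of three days and a delay of three days suffice. Confidence regions and tests of IGARCH follow. If instead the trading probability may react on the next day, even within an arbitrarily narrow range, no estimator attains the parametric rate. For the Gaussian GARCH(1,1) model with trading probability at least $p$, the local minimax rate is $n^{-1/(2+\kappa)+o(1)}$, where $\kappa$ solves $p\max\{1,E(\alpha\eta^2+\beta)^\kappa\}=\beta^\kappa$.
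\end{abstract}

\section{Introduction}

How long a volatility shock lasts is one of the first things measured on a series of returns. In a GARCH model it is summarized by the sum of the coefficients, and the value one defines the IGARCH case. Inference on this sum is well understood for liquid, stationary assets; see Francq and Zako\"{\i}an (2019). Many stocks, however, record a zero return on a large and changing fraction of the days. Patilea and Ra\"{\i}ssi (2021), hereafter PR, showed that this alone makes the autocorrelations of powers of the returns look persistent, as variance changes do in Mikosch and St\u{a}ric\u{a} (2004). They proposed corrected autocorrelations, which suggest that the volatility of several Chilean stocks has only short-run dynamics.

The tools of PR are calibrated under the absence of any volatility dynamics. They detect volatility clustering, but they give no confidence interval for its persistence, and so no test of IGARCH. Three obstacles stand in the way. After a zero return the volatility can no longer be computed from the data, and the data say little about what happened on that day. At the IGARCH point the powers of the returns have no mean, so that neither their autocorrelations nor kernel estimates of their level can be used. Finally, the trading calendar may itself respond to the volatility.

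Earlier work treats parts of the first obstacle. Bondon and Bahamonde (2012) study least squares for ARCH models with missing observations, and Sucarrat and Escribano (2018) treat zeros as missing values in log-GARCH models. Blasques, Gorgi and Koopman (2021) show that the usual ways of skipping missing values in observation-driven models are inconsistent, and restore consistency by indirect inference. Wee, Chen and Dunsmuir (2023) approximate the GARCH(1,1) likelihood by sequential Monte Carlo. These last two methods simulate from a fully specified model. Francq and Sucarrat (2023) allow a non-stationary zero process, in a model whose recursion is specified on the zero days too. With complete data and a nonparametric variance trend, $\sqrt n$ inference was obtained by Truquet (2017) for ARCH models and by Jiang, Li and Zhu (2021) for GARCH models. The latter need a smooth trend and more than four moments of the returns, which excludes IGARCH.

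This paper has two main results. The first is an estimator of the coefficients of a power GARCH model of any order that converges at the rate $n^{-1/2}$ without a model for the innovations, for the zero days or for the calendar. It covers the stationary, integrated and explosive cases, and variance trends with a growing number of breaks. Liquidity may depend on past volatility in any way, provided that it reacts with a sufficient fixed delay. The second result is that some such delay is necessary. When liquidity may react on the next day, we find the exact exponent of the minimax rate, and it is smaller than $1/2$. For $(\alpha,\beta)=(0.1,0.9)$ and about ten percent of zero returns, the best rate is already $n^{-1/3}$. To our knowledge both results are new.

Several ingredients are borrowed. We regard the trading spells as a short dynamic panel with unrestricted initial conditions, and our two families of equations are analogues of those of Arellano and Bond (1991) and Ahn and Schmidt (1995). Kristensen and Linton (2006) estimate the GARCH(1,1) model from autocorrelations. Self-weighting is used by Ling (2007), and recursive centering by So and Shin (1999). That feedback can destroy moment conditions is known for panels; see Bonhomme, Dano and Graham (2025). The new steps are a centering that removes the trend without any moment of the returns, an identification argument valid for arbitrary initial conditions, and the selection mechanism behind the lower bound.

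Section \ref{sec:frame} describes the framework. The estimator and its rate are given in Section \ref{sec:stat}, and the tools for inference in Section \ref{sec:inf}. Next-day feedback is studied in Section \ref{sec:feed}, and Section \ref{sec:concl} concludes. The proofs follow the references.

\section{The framework}\label{sec:frame}

The observations are
\[
r_t=a_t\,v_t\,\sigma_t\,\eta_t,\qquad t=1,\dots,n,
\]
where $a_t\in\{0,1\}$, $v_t$ is a deterministic scale and $\sigma_t>0$ is the stochastic volatility. We call $t$ a \emph{trading day} if $a_t=1$ and a \emph{zero day} otherwise, and we call $(a_t)$ the \emph{calendar}. For a given $\delta>0$, put
\[
x_t=|r_t|^\delta,\qquad s_t=\sigma_t^\delta,\qquad z_t=|\eta_t|^\delta .
\]
There is a filtration $(\F_t)$ such that $\eta_t$ is $\F_t$-measurable, while $s_t$ and $a_t$ are $\F_{t-1}$-measurable. It is in general larger than the observed history. All these objects may depend on $n$. The law $F$, the parameters and the constants $q$ and $K$ below do not.

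\begin{assumption}[Innovations on trading days]\label{A1}
On $\{a_t=1\}$, the law of $\eta_t$ given $\F_{t-1}$ is a law $F$ with a bounded density. If $\eta\sim F$ and $z=|\eta|^\delta$, then $Ez=1$ and $Ez^q<\infty$ for some $q>4$.
\end{assumption}

\begin{assumption}[Dynamics within trading spells]\label{A2}
Whenever $a_{t-1}=\dots=a_{t-d}=1$,
\begin{equation}\label{garch}
s_t=\omega+\sum_{i=1}^d(\alpha_iz_{t-i}+\beta_i)s_{t-i}.
\end{equation}
Here $\omega>0$, and $\theta=(\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d)'$ belongs to a known compact set $\Theta\subset[0,\infty)^{2d}$. Moreover $\alpha_1>0$, $\alpha_d+\beta_d>0$, and the polynomials $\sum\alpha_i\zeta^i$ and $1-\sum\beta_i\zeta^i$ have no common root.
\end{assumption}

Models with unequal orders are obtained by removing the coordinates known to vanish. We write $\phi_i=\alpha_i+\beta_i$. The \emph{persistence} is $\bar\phi=\sum_i\phi_i$, and IGARCH means $\bar\phi=1$. Values above one are allowed.

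\begin{assumption}[Variance trend]\label{A3}
We have $1/K\le v_t\le K$. With $V_n=1+\sum_{t<n}|v_{t+1}-v_t|$, the smoothing constant $\gamma=\gamma_n\in(0,1)$ used below satisfies
\[
\gamma\to0,\qquad \gamma^{-1}(V_n/n)^{1-1/q}=o(n^{-1/2}).
\]
\end{assumption}

For a piecewise Lipschitz trend $v_t=v(t/n)$ one can take $\gamma=n^{-1/4}$. The choice $\gamma=1/\log n$ allows $O(n^{1/3})$ breaks.

\begin{assumption}[Delay of $L$ days]\label{A4}
For all $t$, the variables $a_{t+1},\dots,a_{t+L}$ are $\F_t$-measurable.
\end{assumption}

Thus the shock of day $t$ may influence trading in any way from day $t+L$ on.

\begin{example}[The framework of PR]\label{exPR}
PR assume that the pairs $(\eta_t,a_t)$ are independent over time, that the law of $\eta_t$ given $a_t=1$ is fixed, and that $P(a_t=1)=g(t/n)$. The variables $a_t$ and $\eta_t$ may be dependent, for instance because small innovations produce zeros. Let $\F_t$ be generated by the whole calendar and $\eta_1,\dots,\eta_t$. Then the conditional law in Assumption \ref{A1} is fixed, and Assumption \ref{A4} holds for every $L$. The same is true of any calendar independent of an iid sequence $(\eta_t)$, including calendars with long memory.
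\end{example}

\begin{example}[The volatility on zero days]
Assumption \ref{A2} holds if the unobserved return of a zero day enters the recursion, if a zero enters instead, if the volatility is frozen, or if it is reset to an arbitrary random value. In all cases $\bar\phi$ is the persistence while the asset trades. In the first case, with a calendar independent of $(\eta_t)$, it is also the persistence of the latent returns.
\end{example}

\begin{remark}
Correcting the mean of $x_t$ is not enough to recover the persistence. Let $y_t=s_tz_t$ be a stationary ARCH(1) process with finite variance, independent of the calendar of PR. A direct computation shows that their corrected autocorrelation at lag $h$ tends to
\[
\alpha_1^h\,\frac{\mathrm{Var}(y_t)\int g^2}{E(y_t^2)\int g-(Ey_t)^2\int g^2}.
\]
This is smaller than the limit $\alpha_1^h$ given in their Proposition 3.2. The consistency of their test is not affected.
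\end{remark}

\section{Corrected powers autocovariances}\label{sec:stat}

\subsection{The statistics}

Fix integers $L\ge d+2$ and $\bar J\ge J\ge1$. A date $t\in[\bar J,n-L]$ is \emph{admissible} if $t+1,\dots,t+L$ are trading days and at least $J$ of the days $t-\bar J+1,\dots,t$ are trading days. Let $t_1$ be the first admissible date, and $t_{k+1}$ the first one with $t_{k+1}\ge t_k+L$. This defines $N$ disjoint \emph{windows} $\{t_k+1,\dots,t_k+L\}$.

\begin{assumption}[Enough trading spells]\label{A5}
$P(N\ge n/K)\to1$.
\end{assumption}

In the framework of PR this holds, for any $L$, $J$, $\bar J$ and a suitable $K$, as soon as $g$ is bounded away from zero on some interval.

Let $h_k$ be the smallest element of $\{1,2,4,\dots\}$ that is at least as large as each of the last $J$ non-zero values of $x_t$ with $t\le t_k$. Put
\[
Y_k=h_k^{-1}(x_{t_k+1},\dots,x_{t_k+L})'.
\]
Windows with the same $h_k$ form a \emph{class}. We center by exponential smoothing within each class. The first window of a class has $m_k=0$, and the window that follows window $k$ in its class receives the value $m_k^+=(1-\gamma)m_k+\gamma Y_k$. The corrected autocovariance matrix is
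\begin{equation}\label{Ghat}
\hat G=n^{-1}\sum_{k=1}^N D_kY_k',\qquad D_k=Y_k-m_k .
\end{equation}
Dividing by $h_k$ removes the heavy tails. Within a class the $D_k$ telescope, which removes the unknown intercept $\omega v_t^\delta$ whether or not $m_k$ estimates anything.

For $\vartheta\in\Theta$ with coordinates $\alpha_i,\beta_i$, let
\[
B_\vartheta(\zeta)=1-\sum_i\beta_i\zeta^i,\qquad \Phi_\vartheta(\zeta)=1-\sum_i(\alpha_i+\beta_i)\zeta^i,\qquad \Psi_\vartheta=B_\vartheta/\Phi_\vartheta .
\]
A power series $\sum c_i\zeta^i$ is identified with the lower triangular $L\times L$ matrix $(c_{i-j})$. The subscript is omitted at the true value $\theta$. For an $L\times L$ matrix $G$, let $\EE(\vartheta,G)$ be the vector with components
\begin{align}
&(G\Phi_\vartheta')_{ji}, && d<i\le L,\quad 1\le j<i-d,\label{E1}\\
&(\Psi_\vartheta^{-1}G\Phi_\vartheta')_{ji}, && d<i<j\le\min(i+d,L).\label{E2}
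\end{align}
It is polynomial in $\vartheta$ and linear in $G$. The estimator is
\[
\hat\theta\in\arg\min_{\vartheta\in\Theta}|\EE(\vartheta,\hat G)|,
\]
where $|\cdot|$ is the Euclidean norm.

These equations come from the ARMA form of \eqref{garch}. Up to the intercept, the filter $\Phi$ turns a window into a moving average of martingale differences, in which the initial volatility no longer appears. This moving average is uncorrelated with the remote past, which gives \eqref{E1}. The filter $\Psi^{-1}$ returns each martingale difference up to a term fixed before the window starts. The moving average is uncorrelated with that term and with later martingale differences, which gives \eqref{E2}.

\subsection{Models of any order}

\begin{theorem}\label{T1}
There is an integer $L_0$, depending only on $\theta$ and $F$ and equal to $3$ when $d=1$, with the following property. Let $L\ge L_0$ and $\bar J=J\ge d(q\delta+2)$, and suppose that Assumptions \ref{A1}--\ref{A5} hold. Then
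\[
\hat\theta-\theta=O_p(n^{-1/2}).
\]
\end{theorem}

Nothing is assumed about the volatility at the start of a spell. It may be arbitrarily large and may depend on the whole past. The rate cannot be improved, since the framework contains the fully observed Gaussian GARCH model.

\subsection{First-order models and three-day spells}

Theorem \ref{T1} uses runs of $J+L$ trading days, which are rare for very illiquid assets. When $d=1$, a weak condition on the zero days reduces this to three.

\begin{assumption}[Growth on zero days]\label{A6}
We have $s_t\ge1/K$, $E\log s_1\le K$, and $E\{(s_{t+1}/s_t)^q\mid\F_{t-1}\}\le K$ on $\{a_t=0\}$.
\end{assumption}

\begin{theorem}\label{T2}
Let $d=1$, $L=3$ and $\bar J\ge J>q\delta$. Under Assumptions \ref{A1}--\ref{A6}, $\hat\theta-\theta=O_p(n^{-1/2})$.
\end{theorem}

At most $Jn/\bar J$ trading days lie more than $\bar J$ days after their $J$th predecessor. Hence Assumption \ref{A5} holds, for $\bar J$ and $K$ large, whenever a fixed positive fraction of the days start a run of three trading days. Both theorems, and Theorem \ref{T3} below, remain true along sequences of true parameters converging to $(\omega,\theta)$.

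When $d=1$, $L=3$ and $\theta$ is interior to $\Theta$, the estimator has a closed form with probability tending to one. The persistence is estimated by
\[
\hat\phi=\hat G_{13}/\hat G_{12}.
\]
With $g_j=\hat G_{j2}-\hat\phi\hat G_{j1}$, the estimate $\hat\beta$ is the smaller root of $g_1b^2+(g_2-\hat\phi g_1)b+g_3-\hat\phi g_2$.

\begin{remark}[Two days are not enough]
Suppose that two trading days alternate with one zero day, and that every spell starts at $s_t=1$. The law of the data then depends on $(\omega,\beta_1)$ only through $\omega+\beta_1$, so the persistence is not identified.
\end{remark}

\section{Data-driven tools for testing IGARCH}\label{sec:inf}

Let $\hat\xi_k=\EE(\hat\theta,D_kD_k')$ and $\hat\Omega=n^{-1}\sum_k\hat\xi_k\hat\xi_k'$. Our assumptions imply no ergodicity, so $\hat\Omega$ may stay random in the limit. The method of mixtures of Robbins (1970) still gives a valid region. For $0<\tau<1$, let
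\[
\mathcal C_n=\left\{\vartheta\in\Theta:\ n\,\EE(\vartheta,\hat G)'(I+\hat\Omega)^{-1}\EE(\vartheta,\hat G)\le\log\det(I+\hat\Omega)+2\log(1/\tau)\right\}.
\]

\begin{theorem}\label{T3}
Under the conditions of Theorem \ref{T1} or \ref{T2},
\[
\liminf_{n\to\infty} P(\theta\in\mathcal C_n)\ge1-\tau\qquad\text{and}\qquad \sup_{\vartheta\in\mathcal C_n}|\vartheta-\theta|=O_p(n^{-1/2}).
\]
\end{theorem}

Rejecting IGARCH when no point of $\mathcal C_n$ has persistence one is therefore a consistent test of asymptotic level at most $\tau$. In the latent-return model of PR, normal critical values can be used.

\begin{assumption}[Stable latent GARCH]\label{A7}
The filtration is that of Example \ref{exPR}, and \eqref{garch} holds for every $t>d$, from fixed initial values. Given the calendar, the $\eta_t$ are independent. The conditional laws of the $z_t$ are stochastically dominated by a fixed law with a finite mean, under which \eqref{garch} has a negative top Lyapunov exponent.
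\end{assumption}

If the $z_t$ of zero days are stochastically no larger than those of trading days, the last requirement is met under the usual strict stationarity condition. This includes IGARCH.

\begin{theorem}\label{T4}
Add Assumption \ref{A7} to the conditions of Theorem \ref{T1} or \ref{T2}, and let $\theta$ be interior to $\Theta$. Put $\hat H=\partial\EE(\hat\theta,\hat G)/\partial\vartheta'$ and $\hat\Sigma=(\hat H'\hat H)^{-1}\hat H'\hat\Omega\hat H(\hat H'\hat H)^{-1}$. Then $\hat\Sigma$ and $\hat\Sigma^{-1}$ are $O_p(1)$, and
\[
\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta)\stackrel{d}{\longrightarrow}\mathcal N(0,I).
\]
\end{theorem}

In particular, the usual $t$ statistic for $\bar\phi=1$ is asymptotically standard normal under IGARCH. Neither $g$ nor $v$ has to be estimated.

\section{Next-day feedback}\label{sec:feed}

We now drop Assumption \ref{A4} and make everything else favorable. Let $d=1$, $\delta=2$, $v_t=1$ and $F=\mathcal N(0,1)$. Fix $0<p<\bar p<1$, and let $\mathcal G_{t-1}$ be generated by $s_t$ and $(s_u,a_u,x_u)_{u<t}$. For $\chi=(\omega,\alpha,\beta)\in(0,\infty)^2\times(0,1)$, let $\mathcal P_n(\chi)$ be the set of laws of $(x_1,\dots,x_n)$ in the models such that:
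\begin{itemize}
\item $p\le P(a_t=1\mid\mathcal G_{t-1})\le\bar p$;
\item given $\mathcal G_{t-1}$ and $a_t=1$, we have $\eta_t\sim\mathcal N(0,1)$, and then $s_{t+1}=\omega+\alpha x_t+\beta s_t$;
\item $s_t\in[1,2]$ on the first day and on each day that follows a zero day.
\end{itemize}
These models satisfy Assumptions \ref{A1}, \ref{A2} and \ref{A6}, and runs of any given length occur with positive frequency. Let $\kappa=\kappa(\chi,p)$ be the positive solution of
\begin{equation}\label{kappa}
p\,\max\left\{\beta^{-\kappa},\ E(1+\alpha z/\beta)^\kappa\right\}=1,\qquad z=\eta^2,\quad \eta\sim\mathcal N(0,1).
\end{equation}
The left side increases strictly from $p$ to infinity, so $\kappa$ is well defined.

\begin{theorem}\label{T5}
Fix $\chi_0=(\omega_0,\alpha_0,\beta_0)$ and let $\kappa=\kappa(\chi_0,p)$.
\begin{itemize}
\item[(i)] For every $b>1/(2+\kappa)$, there are $P_n\in\mathcal P_n(\chi_0)$ and $P_n'\in\mathcal P_n(\omega_0,\alpha_0-n^{-b},\beta_0)$ whose total variation distance tends to zero.
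\item[(ii)] For every $b<1/(2+\kappa)$, there are a neighborhood $\mathcal U$ of $\chi_0$ and estimators $(\check\alpha,\check\beta)$ such that
\[
\sup_{\chi\in\mathcal U}\ \sup_{P\in\mathcal P_n(\chi)}P\left(|\check\alpha-\alpha|+|\check\beta-\beta|>n^{-b}\right)\to0 .
\]
\end{itemize}
\end{theorem}

The local minimax exponent, for $(\alpha,\beta)$ and for the persistence, is therefore $1/(2+\kappa)$. It does not depend on $\bar p$. In the proof of (i), the calendar under $P_n$ is iid, and the trading probabilities under $P_n'$ differ from those under $P_n$ by at most $(\log n)^{-2}$.

For the IGARCH model with $(\alpha,\beta)=(0.1,0.9)$, the value $p=0.9$ gives $\kappa=1$ and the rate $n^{-1/3}$. The value $p=1/2$ gives $4<\kappa<5$, and a rate between $n^{-1/6}$ and $n^{-1/7}$.

The exponent has a simple interpretation. After $j$ consecutive trading days, the volatility is known up to a relative error of order $\beta^j/s_j$. As long as this error exceeds $\epsilon$, a selection on the hidden volatility can conceal a change of size $\epsilon$ in $\alpha$. The error falls below $\epsilon$ on about $n\epsilon^\kappa$ days, either because the spell is long or because the volatility has grown, as in Kesten (1973). Detecting the change from those days requires $n\epsilon^{2+\kappa}$ to be large.

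\section{Conclusion}\label{sec:concl}

The question raised by PR, whether the apparent IGARCH behavior of an illiquid asset is real, can be decided at the parametric rate in their framework and well beyond it. A time-varying zero-return probability, variance breaks and unknown dynamics on the zero days do not change the rate. An unrestricted next-day reaction of liquidity to volatility does.

The results have some limits. We do not claim that $\hat\theta$ is efficient, and we have not studied its finite-sample behavior. It needs about twice as many innovation moments as quasi-maximum likelihood with complete data. For $d>1$, the length $L_0$ depends on the unknown parameter. As in PR, the law of the innovation on trading days is fixed, which allows a threshold on $|\eta_t|$ but not on the latent return itself. Finally, the GARCH(1,1) model with a delay of exactly two days is not covered.

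\section*{References}
\begin{description}
\item[]{\sc Ahn, S.C., and Schmidt, P.} (1995) Efficient estimation of models for dynamic panel data. \textit{Journal of Econometrics} 68, 5--27.
\item[]{\sc Arellano, M., and Bond, S.} (1991) Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \textit{Review of Economic Studies} 58, 277--297.
\item[]{\sc Blasques, F., Gorgi, P., and Koopman, S.J.} (2021) Missing observations in observation-driven time series models. \textit{Journal of Econometrics} 221, 542--568.
\item[]{\sc Bondon, P., and Bahamonde, N.} (2012) Least squares estimation of ARCH models with missing observations. \textit{Journal of Time Series Analysis} 33, 880--891.
\item[]{\sc Bonhomme, S., Dano, K., and Graham, B.S.} (2025) Moment restrictions for nonlinear panel data models with feedback. \texttt{arXiv:2506.12569}.
\item[]{\sc Francq, C., and Sucarrat, G.} (2023) Volatility estimation when the zero-process is nonstationary. \textit{Journal of Business and Economic Statistics} 41, 53--66.
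\item[]{\sc Francq, C., and Zako\"{\i}an, J.-M.} (2019) \textit{GARCH Models: Structure, Statistical Inference and Financial Applications} (2nd edition). Wiley.
\item[]{\sc Hall, P., and Heyde, C.C.} (1980) \textit{Martingale Limit Theory and Its Application}. Academic Press.
\item[]{\sc Jiang, F., Li, D., and Zhu, K.} (2021) Adaptive inference for a semiparametric generalized autoregressive conditional heteroskedasticity model. \textit{Journal of Econometrics} 224, 306--329.
\item[]{\sc Kesten, H.} (1973) Random difference equations and renewal theory for products of random matrices. \textit{Acta Mathematica} 131, 207--248.
\item[]{\sc Kristensen, D., and Linton, O.} (2006) A closed-form estimator for the GARCH(1,1) model. \textit{Econometric Theory} 22, 323--337.
\item[]{\sc Ling, S.} (2007) Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \textit{Journal of Econometrics} 140, 849--873.
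\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378--390.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2021) Powers correlation analysis of non-stationary illiquid assets. \texttt{arXiv:2104.04472v1}.
\item[]{\sc Robbins, H.} (1970) Statistical methods related to the law of the iterated logarithm. \textit{Annals of Mathematical Statistics} 41, 1397--1409.
\item[]{\sc So, B.S., and Shin, D.W.} (1999) Recursive mean adjustment in time-series inferences. \textit{Statistics and Probability Letters} 43, 65--73.
\item[]{\sc Sucarrat, G., and Escribano, A.} (2018) Estimation of log-GARCH models in the presence of zero returns. \textit{European Journal of Finance} 24, 809--827.
\item[]{\sc Truquet, L.} (2017) Parameter stability and semiparametric inference in time varying auto-regressive conditional heteroscedasticity models. \textit{Journal of the Royal Statistical Society B} 79, 1391--1414.
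\item[]{\sc Wee, D.C.H., Chen, F., and Dunsmuir, W.T.M.} (2023) Estimating GARCH(1,1) in the presence of missing data. \textit{Annals of Applied Statistics} 17(3).
\end{description}

\newpage
\section*{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $e_i$ is the $i$th basis vector. For a sequence indexed by the windows, $\|b\|_r=(n^{-1}\sum_{k\le N}|b_k|^r)^{1/r}$. Lemmas \ref{L1}--\ref{L3} hold under the conditions of either Theorem \ref{T1} or Theorem \ref{T2}.

By Assumption \ref{A4} the $t_k$ are stopping times. Write $E_k=E(\cdot\mid\F_{t_k})$. Given $\F_{t_k}$, the variables $h_k$ and $m_k$ are known and the $L$ innovations of window $k$ are iid with law $F$. Everything in window $k$ is $\F_{t_{k+1}}$-measurable. With $t=t_k$, define
\[
Y_{kj}^*=\frac{v_t^\delta s_{t+j}z_{t+j}}{h_k},\quad U_{kj}=\frac{v_t^\delta s_{t+j}(z_{t+j}-1)}{h_k},\quad \omega_k=\frac{\omega v_t^\delta}{h_k},\quad W_k=1+\sum_{j=1}^L\frac{s_{t+j}(1+z_{t+j})}{h_k},
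\]
and $\varepsilon_k=BU_k$. The vectors $Y_k$, $Y_k^*$ and $U_k$ are bounded by $CW_k$. Equation \eqref{garch} gives
\begin{equation}\label{arma}
Y_k^*-E_kY_k^*=\Psi U_k,\qquad (\Phi Y_k^*)_i=\omega_k+\varepsilon_{ki}\quad(i>d).
\end{equation}
The components of $U_k$ are martingale differences, so that
\[
\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_L):=n^{-1}\sum_kE_k(U_kU_k')
\]
is diagonal. Put $\bar\lambda=\lambda_1+\dots+\lambda_d$, and let $\rho>0$ solve $\sum_i\phi_i\rho^{-i}=1$.

\begin{lemma}\label{L1}
For every date $t$, $E\sum_k1\{t_k=t\}W_k^q\le C$. Moreover, $E\sum_k\log_+(h_k/s_{t_k+1})\le Cn$.
\end{lemma}

\begin{proof}
We work on the event that $t$ is admissible, and write $h$ for the corresponding scale. Since $F$ has a bounded density,
\begin{equation}\label{small}
P(a_u=1,\ z_u\le y\mid\F_{u-1})\le Cy^{1/\delta}.
\end{equation}

\emph{The case of Theorem \ref{T1}.} Let $u_0=t-J$. Put $b_u=s_u$ for $u_0<u\le u_0+d$, and $b_u=\sum_i\beta_ib_{u-i}$ afterwards. The sequence $(b_u)$ is $\F_{u_0+d}$-measurable. For $u_0<u\le t$ we have $s_uz_u\le Ch$, and hence $b_u\le s_u\le b_u+Ch$ by \eqref{garch}.

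Fix $u\in(t-d,t]$. Each date $u'>u_0+d$ has a predecessor $u'-i$, $i\le d$, with $b_{u'}\le Cb_{u'-i}$. Following predecessors from $u$ gives an $\F_{u_0+d}$-measurable set of more than $J/d-2\ge q\delta$ dates $u'\in(u_0+d,t]$ with $b_{u'}\ge cb_u$. On each of them $h\ge cb_uz_{u'}$. By \eqref{small}, the probability that $t$ is admissible and $b_u/h>y$ is $O(y^{-q_1})$ for some $q_1>q$. Thus $R=1+\sum_{0\le i<d}s_{t-i}(1+z_{t-i})/h$ has a bounded $q$th moment. The first claim follows from $W_k\le CR\prod_{j\le L}(1+z_{t+j})$.

For the second claim, use $s_{t+1}\ge\omega$ and $s_{u+1}\ge\alpha_1s_uz_u$ for $u\ge u_0+d$. These give $x_u\le Cs_{t+1}\prod_{u<u'\le t}z_{u'}^{-1}$ for $u_0+d\le u\le t$. For $u_0<u<u_0+d$, we have $s_{u+d}\ge(\alpha_dz_u+\beta_d)s_u$ with $\alpha_d+\beta_d>0$, so that $x_u\le C(1+z_u)x_{u+d}/z_{u+d}$. Hence $\log_+(h/s_{t+1})\le C+C\sum_{u_0<u\le t}|\log z_u|$. This has a bounded expectation by \eqref{small}.

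\emph{The case of Theorem \ref{T2}.} Fix one of the finitely many possible calendars on $(t-\bar J,t]$, and let $u_1<\dots<u_J$ be its last $J$ trading days. For $u\ge u_1$, let $R_u=s_u/\max(1,x_{u_1},\dots,x_{u-1})$. Then
\[
R_{u+1}\le C\{1+\min(R_u,1/z_u)\}\ \text{ if }a_u=1,\qquad R_{u+1}\le R_u\max(1,s_{u+1}/s_u)\ \text{ if }a_u=0 .
\]
By induction $s_{t+1}/h\le C\Pi\,(1+\min_j1/z_{u_j})$, where $\Pi$ is the product of the factors $\max(1,s_{u+1}/s_u)$ over the zero days in $(u_1,t]$. On the event that this calendar occurs, successive conditioning gives $E\Pi^q\le C$ and $E(\Pi^q1\{\max_jz_{u_j}\le1/y\})\le Cy^{-J/\delta}$. As $J>q\delta$, the ratio $s_{t+1}/h$ has a bounded $q$th moment, and the first claim follows as before.

Next, since $s_{t+1}\ge1/K$,
\[
\log_+(h/s_{t+1})\le C+\sum_{t-\bar J<u\le t}\{a_u\log_+z_u+\log_+(s_u/s_{u+1})\}.
\]
The sum $\sum_{u<n}\log_+(s_u/s_{u+1})$ equals $\sum_{u<n}\log_+(s_{u+1}/s_u)+\log(s_1/s_n)$. Its expectation is at most $Cn$, by \eqref{garch} and Assumption \ref{A6}. Summing over $t$ ends the proof.
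\end{proof}

By Jensen's inequality, exponential smoothing within classes does not increase $\|\cdot\|_r$ for $r\ge1$. Therefore
\begin{equation}\label{mom}
E\left(\|W\|_q^q+\|m\|_q^q+\|m^+\|_q^q\right)\le C .
\end{equation}

\begin{lemma}\label{L2}
The quantities $\hat G$, $\Lambda$ and $1/\lambda_1$ are $O_p(1)$. For some $c_0>0$ depending only on $\theta$ and $F$,
\begin{equation}\label{growth}
\lambda_2\ge\phi_1^2\lambda_1,\qquad \lambda_j\ge c_0\rho^{2j}\bar\lambda\quad(d\le j\le L).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\hat G$ and $\Lambda$ follow from \eqref{mom}. By Jensen's inequality,
\[
\lambda_1\ge c\,\frac Nn\exp\Big\{-\frac2N\sum_k\log_+(h_k/s_{t_k+1})\Big\},
\]
so $1/\lambda_1=O_p(1)$ by Lemma \ref{L1} and Assumption \ref{A5}.

Let $\mu_j=E_ks_{t_k+j}$. Then $\mu_{j+1}\ge\phi_1\mu_j$ for $j\ge1$, and $\mu_j\ge\sum_i\phi_i\mu_{j-i}$ for $j>d$. The first inequality gives $\mu_j\ge c\rho^j\max_{i\le d}\mu_i$ for $d\le j<2d$. The second extends this to all $j\ge d$ with the same $c$. For $i\le d$, $s_{t_k+i}$ is a multilinear polynomial in $z_{t_k+1},\dots,z_{t_k+i-1}$ with nonnegative $\F_{t_k}$-measurable coefficients. Hence $E_ks_{t_k+i}^2\le(Ez^2)^{i-1}\mu_i^2$. Finally, $E_ks_{t_k+j}^2\ge\mu_j^2$, and $E_kU_{kj}^2$ equals $E_ks_{t_k+j}^2$ times a factor that does not depend on $j$. Summing over $k$ gives \eqref{growth}.
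\end{proof}

\begin{lemma}\label{L3}
We have $\|Y-Y^*\|_2=o_p(1)$ and $\hat G_{11}\ge\lambda_1-o_p(1)$. For $i>d$,
\begin{align}
&\hat G\Phi'e_i=n^{-1}\sum_k(Y_k^*-m_k)\varepsilon_{ki}+o_p(n^{-1/2})=\Psi\Lambda B'e_i+O_p(n^{-1/2}),\label{right}\\
&\|(\Phi D)_i-\varepsilon_{\cdot i}\|_2=o_p(1),\qquad e_i'\Phi\hat G=e_i'B\Lambda\Psi'+o_p(1).\label{left}
\end{align}
\end{lemma}

\begin{proof}
Let $\nu_t=\sum_{t\le u<t+L}|v_{u+1}-v_u|$. These numbers are deterministic and bounded, $\sum_t\nu_t\le LV_n$, and $|Y_k-Y_k^*|\le C\nu_{t_k}W_k$. By Lemma \ref{L1},
\begin{equation}\label{freeze}
E\|Y-Y^*\|_r^r\le CV_n/n,\qquad 1\le r\le q .
\end{equation}
Take $r=q/(q-1)$. By \eqref{arma}, \eqref{mom}, \eqref{freeze} and H\"older's inequality,
\[
\hat G\Phi'e_i=n^{-1}\sum_k(Y_k^*-m_k)\varepsilon_{ki}+n^{-1}\sum_kD_k\omega_k+O_p\{(V_n/n)^{1-1/q}\}.
\]
Let $\omega_k^+$ be the value of $\omega_{k'}$ at the next window $k'$ of the class of $k$, and zero if there is none. Since $\gamma D_k=m_k^+-m_k$, summation by parts in each class gives
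\[
\sum_kD_k\omega_k=\gamma^{-1}\sum_km_k^+(\omega_k-\omega_k^+).
\]
The differences $\omega_k-\omega_k^+$ are bounded. Their absolute values sum to at most $C2^{-l}V_n$ over the class $h_k=2^l$, and thus to at most $CV_n$ in all. By H\"older's inequality, $n^{-1}\sum_kD_k\omega_k=O_p\{\gamma^{-1}(V_n/n)^{1-1/q}\}=o_p(n^{-1/2})$. This is the first equality in \eqref{right}. The second follows by subtracting conditional means, which leaves a martingale with variance $O(1/n)$ by \eqref{mom}.

For \eqref{left}, let a bar denote the smoothing that maps $(Y_k)$ to $(m_k)$. By linearity and \eqref{freeze}, $(\Phi D_k)_i-\varepsilon_{ki}$ equals $(\omega_k-\bar\omega_k)-\bar\varepsilon_{ki}$ up to a sequence that is $o_p(1)$ in $\|\cdot\|_2$. From one window of a class to the next, $\omega_k-\bar\omega_k$ is multiplied by $1-\gamma$ and then increased by $\omega_k^+-\omega_k$. Hence $\|\omega-\bar\omega\|_2^2\le CV_n/(n\gamma)\to0$. Also, by telescoping in each class,
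\[
0\le\sum_k\left[\{(1-\gamma)\bar\varepsilon_{ki}+\gamma\varepsilon_{ki}\}^2-\bar\varepsilon_{ki}^2\right].
\]
Taking expectations, with $E_k\varepsilon_{ki}=0$, gives $E\|\bar\varepsilon_{\cdot i}\|_2^2\le C\gamma\to0$. This proves the first part of \eqref{left}. It follows that $e_i'\Phi\hat G=n^{-1}\sum_k\varepsilon_{ki}Y_k^{*\prime}+o_p(1)$, and subtracting conditional means gives the second part.

Finally, $0\le\sum_k\{(m_{k1}^+)^2-m_{k1}^2\}=\sum_k(2\gamma D_{k1}m_{k1}+\gamma^2D_{k1}^2)$. Thus
\[
\hat G_{11}\ge(1-\gamma/2)\,n^{-1}\sum_kD_{k1}^2=n^{-1}\sum_kE_k(Y_{k1}^*-m_{k1})^2+o_p(1)\ge\lambda_1-o_p(1).\qedhere
\]
\end{proof}

The next lemma is deterministic. It rests on the fact that, by \eqref{growth}, the variances inside a window dominate every sequence that a false parameter would force on them.

\begin{lemma}\label{L4}
There is $L_0=L_0(\theta,c_0)$, equal to $3$ if $d=1$, such that the following holds for $L\ge L_0$. Let $G$ be a matrix, and $\Lambda$ a nonnegative diagonal matrix satisfying \eqref{growth}, with
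\begin{equation}\label{struct}
G_{11}\ge\lambda_1>0,\qquad G\Phi'e_i=\Psi\Lambda B'e_i,\qquad e_i'\Phi G=e_i'B\Lambda\Psi'\qquad(i>d).
\end{equation}
Then $\theta$ is the only zero of $\EE(\cdot,G)$ in $[0,\infty)^{2d}$, and the derivative of $\EE(\cdot,G)$ at $\theta$ is injective.
\end{lemma}

\begin{proof}
The $(j,i)$ entry of $\Psi\Lambda B'$ vanishes for $j<i-d$, and that of $\Lambda B'$ vanishes for $j>i$. Hence $\EE(\theta,G)=0$. The hypotheses and equations for a length $L$ contain those for any smaller length, so it suffices to treat one value of $L$. Constants in this proof do not depend on $L$. Since $\sum\beta_l\rho^{-l}<1$, we can fix $\rho_0\in(0,\rho)$ with $\sum\beta_l\rho_0^{-l}\le1$.

\emph{Step 1: with $T=L-d-1$, the matrix $(G_{j,L-l})_{j\le T,\,1\le l\le d}$ has rank $d$.} If $d=1$ and $L=3$, then $G_{12}=\phi_1G_{11}-\beta_1\lambda_1\ge\alpha_1\lambda_1>0$.

In general, suppose that $\sum_lw_lG_{j,L-l}=0$ for all $j\le T$, with $|w|=1$. Let $\psi_m$ be the coefficients of $\Psi$, and $g_j=\sum_lw_l\psi_{L-l-j}$. Applying $\Phi$ on the left and using \eqref{struct},
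\[
\lambda_ig_i=\sum_l\beta_l\lambda_{i-l}g_{i-l},\qquad d<i\le T .
\]
By induction the coefficients of $1/\Phi$ are at most $\rho^m$, so $|\psi_m|\le C\rho^m$ and $|g_j|\le C\rho^L$ for $j\le d$. The recursion then gives $|\lambda_ig_i|\le C\rho_0^i\rho^L\bar\lambda$ for all $i\le T$.

The Hankel matrix $(\psi_{i+j-1})_{i,j\le d}$ is nonsingular, because $B/\Phi$ is irreducible, $\deg\Phi=d$ and $\deg B\le d$. It maps $(w_d,\dots,w_1)'$ to $(g_T,\dots,g_{T-d+1})'$. So $|g_i|\ge c$ for some $i\in(T-d,T]$. By \eqref{growth} we get $\rho^{2L}\le C\rho_0^L\rho^L$, which is false for $L$ large.

\emph{Step 2.} Let $B_1(\zeta)=1-\sum b_l\zeta^l$ with $0\le b_l\le\phi_l$, and let $Q$ be a polynomial of degree at most $d$ with $Q(0)=0$. We claim that
\begin{equation}\label{Qeq}
(B_1^{-1}Q\Lambda B')_{ji}=0\quad\text{for all } d<i<j\le\min(i+d,L)
\end{equation}
implies $Q=0$. Let $f_m$ be the coefficients of $Q/B_1$, and $\mathbf f_m=(f_m,\dots,f_{m+d-1})'$. Then $\mathbf f_{m+1}=M\mathbf f_m$ for $m\ge1$, where $M$ is the companion matrix of $(b_l)$. Its eigenvalues have modulus at most $\rho$, since $0\le b_l\le\phi_l$. For $d<i\le L-d$, equation \eqref{Qeq} reads
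\[
\Big(\lambda_iI-\sum_l\beta_l\lambda_{i-l}M^l\Big)\mathbf f_1=0 .
\]
If $Q\ne0$ then $\mathbf f_1\ne0$, so this matrix is singular. Then $\lambda_i=\sum_l\beta_l\lambda_{i-l}\zeta^l$ for some eigenvalue $\zeta$ of $M$, and therefore
\[
\lambda_i\le\sum_l\beta_l\rho^l\lambda_{i-l},\qquad d<i\le L-d .
\]
If $d=1$ and $L=3$, this says $\lambda_2\le\beta_1\phi_1\lambda_1$, contrary to \eqref{growth}. In general it gives $\lambda_i\le C(\rho\rho_0)^i\bar\lambda$, which contradicts \eqref{growth} at $i=L-d$ for $L$ large.

\emph{Step 3.} Let $\EE(\vartheta,G)=0$. The components \eqref{E1} with $i=L$, together with Step 1, give $\Phi_\vartheta=\Phi$. Then $B_1=B_\vartheta$ is as in Step 2, and $\Psi_\vartheta^{-1}\Psi=I+B_1^{-1}Q$ with $Q=B-B_1$. The components \eqref{E2} reduce to \eqref{Qeq}, so $\vartheta=\theta$. Likewise, suppose that the derivative at $\theta$ vanishes in a direction along which $\Phi_\vartheta$ and $B_\vartheta$ have derivatives $\dot\Phi$ and $\dot B$. Step 1 gives $\dot\Phi=0$. Step 2, with $B_1=B$ and $Q=-\dot B$, gives $\dot B=0$.
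\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Let $\xi_k=\EE(\theta,(Y_k^*-m_k)U_k'\Psi')$. By \eqref{arma} and the first sentence of the proof of Lemma \ref{L4}, $E_k\xi_k=0$. By \eqref{mom} and \eqref{right},
\begin{equation}\label{score}
E\|\xi\|_{q/2}^{q/2}\le C,\qquad \sqrt n\,\EE(\theta,\hat G)=n^{-1/2}\sum_k\xi_k+o_p(1)=O_p(1).
\end{equation}

For $R>0$, let $\mathcal K_R$ be the compact set of pairs $(G,\Lambda)$ as in Lemma \ref{L4} with entries bounded by $R$ and $\lambda_1\ge1/R$. There is $c_R>0$ such that
\begin{equation}\label{lower}
|\EE(\vartheta,G)-\EE(\theta^*,G)|\ge c_R|\vartheta-\theta^*|\qquad\text{for all }\vartheta\in\Theta,
\end{equation}
whenever $(G,\Lambda)$ is within $c_R$ of $\mathcal K_R$ and $|\theta^*-\theta|\le c_R$. Otherwise, take a convergent sequence of counterexamples with constants tending to zero. If the limit of $\vartheta$ differs from $\theta$, this contradicts the uniqueness in Lemma \ref{L4}. If it equals $\theta$, this contradicts the injectivity of the derivative.

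By compactness, a pair that satisfies these bounds, and satisfies \eqref{growth} and \eqref{struct} up to small enough errors, is within $c_R$ of $\mathcal K_R$. By Lemmas \ref{L2} and \ref{L3}, \eqref{lower} thus holds for $\hat G$ with a limiting probability that tends to one as $R\to\infty$. On that event, $c_R|\hat\theta-\theta|\le2|\EE(\theta,\hat G)|$, and \eqref{score} concludes.

The constants in Lemmas \ref{L1}--\ref{L3} are locally uniform in $(\omega,\theta)$. The case of a converging sequence of true values follows by taking $\theta^*$ in \eqref{lower} equal to the true value. For the closed form, note that under \eqref{struct} the quadratic equals $(b-\beta_1)(\lambda_2-b\beta_1\lambda_1)$. Its other root is at least $\phi_1^2/\beta_1>\beta_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Each component of $\EE(\theta,D_kD_k')$ is a linear form in $D_k$ times some $(\Phi D_k)_i$ with $i>d$. The corresponding component of $\xi_k$ is the same form in $Y_k^*-m_k$ times $\varepsilon_{ki}$. The differences between these factors are $o_p(1)$ in $\|\cdot\|_2$ by Lemma \ref{L3}, and $O_p(1)$ in $\|\cdot\|_q$. They are therefore $o_p(1)$ in $\|\cdot\|_4$. Since $\hat\theta$ is consistent,
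\begin{equation}\label{omega}
\hat\Omega=n^{-1}\sum_k\xi_k\xi_k'+o_p(1)=O_p(1).
\end{equation}
Hence $\sup_{\vartheta\in\mathcal C_n}|\EE(\vartheta,\hat G)|=O_p(n^{-1/2})$, and the second claim follows from \eqref{score} and \eqref{lower}.

For the coverage, fix $b$ with $1/(q-2)<b<1/2$. Let $\xi_k^\dagger$ be $\xi_k1\{|\xi_k|\le n^b\}$ minus its conditional mean. By \eqref{score}, $E\sum_k|\xi_k-\xi_k^\dagger|\le Cn^{1-b(q/2-1)}=o(\sqrt n)$. For $|w|\le R$ and $n$ large, the product $\prod_k(1+n^{-1/2}w'\xi_k^\dagger)$ is positive with mean one. With $S=\sqrt n\,\EE(\theta,\hat G)$, its logarithm is $w'S-w'\hat\Omega w/2+o_p(1)$, uniformly in $|w|\le R$. Integrate the product over this ball against the standard normal density $\varphi$, and apply Markov's inequality. Since $S=O_p(1)$, we may then let $R\to\infty$, which gives
\[
\limsup_n P\left\{\int\exp(w'S-w'\hat\Omega w/2)\,\varphi(w)\,dw>1/\tau\right\}\le\tau .
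\]
The integral equals $\det(I+\hat\Omega)^{-1/2}\exp\{S'(I+\hat\Omega)^{-1}S/2\}$, so this event is $\{\theta\notin\mathcal C_n\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
It suffices to argue conditionally, along an arbitrary sequence of calendars with $N\ge n/K$. The $t_k$ are then deterministic.

\emph{Step 1: $\hat G$ and $n^{-1}\sum_k\xi_k\xi_k'$ differ from their expectations by $o_p(1)$.} Write \eqref{garch} in its Markov form, with random matrices $A_t$ whose entries are nonnegative and nondecreasing in $z_t$. For iid matrices with a finite mean and a negative top Lyapunov exponent, there are $\epsilon,\varrho\in(0,1)$ with $E\|A_t\cdots A_{u+1}\|^\epsilon\le C\varrho^{t-u}$; see Francq and Zako\"{\i}an (2019, Section 2.2). By stochastic domination the same bound holds here. In particular $Es_t^\epsilon\le C$ and $Eh_k^\epsilon\le C$.

Cut the sample into blocks of $\lceil n^{3/4}\rceil$ days. In each block, restart \eqref{garch} from the zero state, and call the result $\tilde s_t\ge\omega$. Retain the windows that lie in one block and start more than $\sqrt n+\bar J$ days after its beginning. There are $o(n)$ other windows, and they are negligible by \eqref{mom} and H\"older's inequality. Build $\tilde h_k,\tilde Y_k,\tilde m_k,\tilde\xi_k$ from $\tilde s$ and the retained windows of the current block only. These variables are independent across blocks. The first bound of Lemma \ref{L1} applies to them. (In the case of Theorem \ref{T2}, note that $\tilde s_{t+1}/\tilde s_t\le1+s_{t+1}/s_t$.) The block sums of $(\tilde Y_k-\tilde m_k)\tilde Y_k'$ and $\tilde\xi_k\tilde\xi_k'$, divided by $n^{3/4}$, thus have bounded moments of order $q/4>1$. They obey the weak law of large numbers.

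We now remove the tildes. With probability tending to one, $|\log(s_t/\tilde s_t)|\le\exp(-n^{1/4})$ on all days more than $\sqrt n$ days into their block. On a trading day, $\log z_t$ has a density bounded by $Cn^{2/\delta}$ on $\{z_t\le n^2\}$, and $P(z_t>n^2)\le n^{-2}$. So, with probability tending to one, no power of two separates $x_t$ from $\tilde x_t$ on any of those days, and $\tilde h_k=h_k$ for all retained windows. On this event the window variables agree with their tilde versions up to relative errors $O\{\exp(-n^{1/4})\}$. The only exception is that $m_k$ contains an additional term $m_k^\circ$, due to the windows that precede the retained ones of its block. Componentwise, $0\le m_k^\circ\le m_k$.

Fix $R$ and let $i=\lceil R/\gamma\rceil$, which is $o(\sqrt n)$ by Assumption \ref{A3}. Suppose that window $k$ has at least $i$ retained predecessors in its block and class, and let $k^-$ be the $i$th one counting backwards. Then $|m_k^\circ|\le e^{-R}|m_{k^-}|$, and the map $k\mapsto k^-$ is injective. Among the remaining windows, at most $C(R+1)in^{1/4}=o(n)$ have $h_k\le2^R$, and the expected number with $h_k>2^R$ is at most $Cn2^{-\epsilon R}$. By \eqref{mom} and H\"older's inequality, letting $R\to\infty$ gives $\|m^\circ\|_4=o_p(1)$. Hence the two averages are within $o_p(1)$ of deterministic sequences. They are bounded in $L^{q/4}$, so these sequences can be taken to be their expectations.

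\emph{Step 2: the smallest eigenvalue of $\Omega_n=n^{-1}\sum_kE\xi_k\xi_k'$ is bounded below.} Put $y=\Psi u$, and order the monomials $u_iu_j$, $i\ge j$, lexicographically in $(i,j)$. The component \eqref{E1} of $\EE(\theta,yy')$ has leading monomial $u_iu_j$ with $i-j>d$. The component \eqref{E2} has leading monomial $u_ju_i$ with $1\le j-i\le d$. These monomials are all distinct, so the components are linearly independent quadratic forms in $y$. Hence, for $|w|=1$ and given $\F_{t_k}$, $w'\xi_k$ is a polynomial of degree two in $Y_k^*$ whose quadratic part has norm at least $c$.

Given $\F_{t_k}$, the vector $Y_k^*$ has a density. The Gram matrix of its monomials of degree at most two is thus positive definite. This matrix is continuous in $v_{t_k}$, $h_k$ and the Markov state at time $t_k$. So $E_k(w'\xi_k)^2\ge c_R>0$ when these are bounded by $R$. For $R$ large, this happens with probability at least $1/2$ for every $k$. As $N\ge n/K$, the claim follows.

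\emph{Step 3.} Every subsequence has a further subsequence along which $E\hat G\to G$ and $\Omega_n\to\Omega$, with $\Omega$ positive definite. By \eqref{lower}, the derivative $H$ of $\EE(\cdot,G)$ at $\theta$ has full column rank. By \eqref{score}, Step 1 and the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), $\sqrt n\,\EE(\theta,\hat G)\stackrel{d}{\longrightarrow}\mathcal N(0,\Omega)$. The first-order condition $\hat H'\EE(\hat\theta,\hat G)=0$ gives
\[
\sqrt n(\hat\theta-\theta)=-(H'H)^{-1}H'\sqrt n\,\EE(\theta,\hat G)+o_p(1).
\]
Finally, $\hat H\to H$ and, by \eqref{omega}, $\hat\Omega\to\Omega$ in probability. The result follows.
\end{proof}

In the two remaining proofs, a \emph{cycle} starts on the first day or on a day that follows a zero day, and ends with the next zero day. The days of a cycle are numbered $j=0,1,\dots$ We put $\ell=(\log n)^2$.

\begin{proof}[Proof of Theorem \ref{T5}(i)]
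We drop the subscript of $\chi_0$, and put $\epsilon=n^{-b}$ and $p_n=p+1/\ell$. Under both laws the cycles will be iid, with $s_0$ drawn from the density $\pi_0(s)\propto\exp(-\ell|s-3/2|)$ on $[1,2]$. The data are a function of the first $n$ cycles. It therefore suffices to show that the squared Hellinger distance between the laws $P$ and $P'$ of one observed cycle is $o(1/n)$.

\emph{Construction.} Under $P$, each day is a trading day with probability $p_n$, independently of the past. Let $f(x\mid s)$ be the density of $sz$. Given that days $0,\dots,j-1$ are trading days, the density of $(x_0,\dots,x_{j-1},s_j)$ is
\begin{equation}\label{pij}
\pi_j(s_j)=\beta^{-j}\pi_0(s_0)\prod_{i<j}f(x_i\mid s_i).
\end{equation}
Here $s_{j-1},\dots,s_0$ are obtained from $s_j$ by running the recursion backwards, and the $x_i$ are omitted from the notation. One step of the recursion with $\alpha-\epsilon$ in place of $\alpha$ turns $\pi_{j-1}$ into $\pi_j(\cdot+\epsilon x_{j-1})$. We use the calendar to undo this shift.

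Let $T$ be the first trading day $j$ of the cycle with $\epsilon x_j>\beta^j\ell^{-3}$, and $T=\infty$ if there is none. Under $P'$ the coefficient is $\alpha-\epsilon$. For $1\le j\le T$, day $j$ is a trading day with probability $\varpi_j$, defined as the point of $[p,p+2/\ell]$ nearest to
\begin{equation}\label{tilt}
p_n\,\pi_j(s_j)/\pi_j(s_j+\epsilon x_{j-1}).
\end{equation}
On the other days, or if the denominator vanishes, the probability is $p_n$. For $n$ large, both models belong to the required classes.

\emph{The laws nearly agree up to $T$.} Let $\mathcal X_j=\{\epsilon x_i\le\beta^i\ell^{-3}\text{ for all }i<j\}$. Call a point $(x_0,\dots,x_{j-1},s_j)$ \emph{regular} if its backward path satisfies $|s_0-3/2|\le1/4$ and $x_i\le\ell s_i$ for all $i<j$. The other points have $\pi_j$-mass at most $Cje^{-\ell/4}$.

On $\mathcal X_j$, changing $s_j$ by $\pm\epsilon x_{j-1}$ changes $s_i$ by at most $\beta^{i-1}\ell^{-3}$. Along a regular path $s_i\ge\min(1,\omega)$. Within such a distance of it we thus have $|\partial_s\log f(x_i\mid s)|\le C\ell$, and $\log\pi_0$ is $\ell$-Lipschitz. By \eqref{pij}, if either of the two points in \eqref{tilt} is regular, then \eqref{tilt} equals $p_n\{1+O(\ell^{-2})\}$. It then lies in $[p,p+2/\ell]$, and so equals $\varpi_j$. Therefore
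\begin{equation}\label{onestep}
\int_{\mathcal X_j}|\varpi_j\,\pi_j(s+\epsilon x_{j-1})-p_n\pi_j(s)|\,ds\,dx\le Cje^{-\ell/4}.
\end{equation}
Let $\pi_j^*$ be the sub-density under $P'$ of $(x_0,\dots,x_{j-1},s_j)$ on the event that days $0,\dots,j$ are trading days. Its counterpart under $P$ is $p_n^{j+1}\pi_j$, and the two agree for $j=0$. A Markov transition does not increase $L^1$ distances. By \eqref{onestep} and induction,
\begin{equation}\label{L1close}
\int_{\mathcal X_j}|\pi_j^*-p_n^{j+1}\pi_j|\le Cj^2e^{-\ell/4}.
\end{equation}

Define the \emph{record} of a cycle as $(x_0,\dots,x_T,s_T)$ if $T<\infty$, and as the whole observed cycle otherwise. Under $P'$, its density on $\{T=j\}$ is $\pi_j^*(s)f(x_j\mid s)$. On the event that $T=\infty$ and the zero day is $j\ge1$, its density is $\int\pi_{j-1}^*(s)f(x_{j-1}\mid s)\,ds-\int\pi_j^*(s)\,ds$. The same formulas hold under $P$, with $p_n^{j+1}\pi_j$ in place of $\pi_j^*$. Cycles longer than $\ell$ have probability $O(e^{-c\ell})$ under both laws. By \eqref{L1close}, the two laws of the record are within $O(e^{-c\ell})$ in total variation.

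\emph{After $T$.} Given a record with $T<\infty$, both models continue from the same $s_T$ and $x_T$, with trading probability $p_n$. On common later observations, their volatilities satisfy $0\le s_j-s_j'\le\epsilon s_j/\alpha$. Each further trading day contributes $O(\epsilon^2)$ to the Kullback--Leibler divergence, and the expected number of such days is bounded. Compare both $P$ and $P'$ with the law that draws the record from $P$ and the continuation from $P'$. This bounds their squared Hellinger distance by
\[
C\epsilon^2P(T<\infty)+Ce^{-c\ell}.
\]

Let $0<r<\kappa$ and $A_i=\alpha z_i+\beta$. Along a spell, $s_j\le C\sum_{i=0}^j\prod_{i\le u<j}A_u$. Hence $E(s_jz_j)^r\le C(j+1)^{r+1}\max(1,EA_0^r)^j$. By Markov's inequality,
\[
P(T<\infty)\le C(\epsilon\ell^3)^r\sum_{j\ge0}(j+1)^{r+1}\left\{p_n\beta^{-r}\max(1,EA_0^r)\right\}^j\le C(\epsilon\ell^3)^r
\]
for $n$ large, by \eqref{kappa}. Choose $r$ such that $b(2+r)>1$. Then the squared Hellinger distance is $o(1/n)$.
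\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}(ii)]
Put $\epsilon=n^{-1/(2+\kappa)}$ and fix a small $\nu>0$. Constants that multiply $\nu$ in an exponent do not depend on $\nu$. All bounds hold for $n$ large, uniformly in $\chi\in\mathcal U$ and $P\in\mathcal P_n(\chi)$.

\emph{Choice of a spell length.} Let $A_i=\alpha_0z_i+\beta_0$, with iid $z_i$. We claim that there is $k=O(\log n)$, not depending on $\nu$, with
\begin{equation}\label{LD}
p^k\,P\Big\{\max\Big(1,\prod_{i<k}A_i\Big)\ge\beta_0^k\epsilon^{-1}n^{-\nu}\Big\}\ge\epsilon^\kappa n^{-C\nu}.
\end{equation}
If $p=\beta_0^\kappa$, take $k=\lceil\log\epsilon/\log\beta_0\rceil$. Otherwise, by \eqref{kappa}, $p(A_i/\beta_0)^\kappa$ is a probability density with respect to the law of $z_i$. Let $\mu>0$ be the mean of $\log(A_i/\beta_0)$ under this tilted law, and take $k=\lceil\log(1/\epsilon)/\mu\rceil$. Under the tilted law, $\prod_{i<k}(A_i/\beta_0)$ lies in $[\epsilon^{-1}n^{-\nu},\epsilon^{-1}n^{\nu}]$ with probability tending to one. Changing the measure back gives \eqref{LD}.

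\emph{Selected cycles.} In each cycle, let $c_0(\chi)=1$ and $c_{j+1}(\chi)=\omega+\alpha x_j+\beta c_j(\chi)$. At the true value, $c_j\le s_j\le c_j+\beta^j\le2c_j$. Let $\mathcal U$ be a closed cube centered at $\chi_0$. Since $k=O(\log n)$, we can take it so small that, for $j\le k+2$, the quantities $c_j(\chi)$, $\beta^j$ and $\prod_{i<j}(\alpha z_i+\beta)$ vary over $\mathcal U$ by a factor at most $n^\nu$. The observable $H_j=\max_{\mathcal U}c_j$ then satisfies $s_j/2\le H_j\le n^\nu s_j$.

Call a cycle \emph{eligible} if its days $0,\dots,k-1$ are trading days and $H_k\ge\beta_0^k\epsilon^{-1}n^{-3\nu}$. Given the past at the start of a cycle, the law of $(z_0,\dots,z_{k-1})$ restricted to the event that these are trading days dominates $p^k$ times the product law. Also $s_k\ge\max\{\omega,\prod_{i<k}(\alpha z_i+\beta)\}$. By \eqref{LD}, each cycle is eligible with conditional probability at least $\epsilon^\kappa n^{-C\nu}$. As $\bar p<1$, the sample contains $\lfloor n/\ell\rfloor$ complete cycles with probability tending to one. Since $n\epsilon^\kappa=\epsilon^{-2}$, it also contains $M=\lfloor\epsilon^{-2}n^{-C\nu}\rfloor$ complete eligible cycles with probability tending to one, for a larger $C$. We use the first $M$ of them. For the analysis, continue the process beyond $n$ so that they always exist. For $\nu$ small, $M\ge n^c$.

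\emph{The estimator.} In the $i$th eligible cycle, let $I_i$ indicate that days $k$, $k+1$ and $k+2$ are trading days. Let $\check\chi$ minimize
\[
\sum_{i\le M}I_i\{x_{k+2}-c_{k+2}(\chi')\}^2/H_{k+2}^2
\]
over the points $\chi'$ of a grid of mesh $1/n$ in $\mathcal U$. Each summand is $\{u_i+b_i-\Delta_i(\chi')\}^2$, where
\[
u_i=I_i\frac{s_{k+2}(z_{k+2}-1)}{H_{k+2}},\quad b_i=I_i\frac{s_{k+2}-c_{k+2}(\chi)}{H_{k+2}},\quad \Delta_i(\chi')=I_i\frac{c_{k+2}(\chi')-c_{k+2}(\chi)}{H_{k+2}} .
\]
By eligibility, $0\le b_i\le\beta^k/H_k\le\epsilon n^{4\nu}$, so $\sum b_i^2\le n^{8\nu}$.

We have $|\Delta_i|\le1$ and $s_{k+2}/H_{k+2}\le2$, and both are determined before $z_{k+2}$ is drawn. For small $|w|$, the conditional mean of $\exp(w\Delta_iu_i)$ is thus at most $\exp(Cw^2\Delta_i^2)$. Apply Markov's inequality to the resulting supermartingales, and take a union bound over the $O(n^3)$ grid points. With probability tending to one,
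\[
\Big|\sum_i\Delta_iu_i\Big|\le\frac18\sum_i\Delta_i^2+C\log n
\]
at every grid point. The criterion minus $\sum(u_i+b_i)^2$ then lies between $\frac12\sum\Delta_i^2-n^{9\nu}$ and $\frac32\sum\Delta_i^2+n^{9\nu}$. At the grid point nearest to $\chi$, $|\Delta_i|\le Ck/n$. Hence
\begin{equation}\label{fit}
\sum_i\Delta_i(\check\chi)^2\le Cn^{9\nu}.
\end{equation}

\emph{From the fit to the parameters.} Fix $\chi'$, and put $e=|\alpha'-\alpha|+|\beta'-\beta|$. Condition on the history of an eligible cycle up to $s_k$. Then $\{c_{k+2}(\chi')-c_{k+2}(\chi)\}/s_k$ is a polynomial of degree at most two in $(z_k,z_{k+1})$. The coefficient of $z_kz_{k+1}$ is $\alpha(\alpha'-\alpha)$, and that of $z_k$ is $\alpha'\beta'-\alpha\beta$. One of them has modulus at least $ce$. By equivalence of norms on such polynomials, its modulus exceeds $ce$ on a subset of $[1,2]^2$ of measure at least $c$. On this square $H_{k+2}\le Cn^\nu s_k$, and each of the three days is a trading day with probability at least $p$. So $|\Delta_i(\chi')|\ge cn^{-\nu}e$ with conditional probability at least $c$.

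By Azuma's inequality, $\sum_i\Delta_i(\chi')^2\ge cMn^{-2\nu}e^2$ at all grid points, outside an event of probability $O\{n^3\exp(-cM)\}$. With \eqref{fit}, this gives $|\check\alpha-\alpha|+|\check\beta-\beta|\le\epsilon n^{C\nu}$. For $\nu$ small enough, this is at most $n^{-b}$.
\end{proof}

\end{document}
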